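# Generic emergence of objectivity of outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Darwinism requires observers who probe a system through its environment to learn about one measurement and to agree on its result. The first requirement is known to follow from quantum theory alone. We show that the second does too, once the size of the fragments is allowed to vary. Consider an arbitrary channel to an environment of $N$ parts, from a system that is finite-dimensional, or energy-constrained with discrete levels tending to infinity. Let $k$ observers intercept disjoint random fragments of $m$ parts each. We prove that, for all dyadic $m\le N/k$ with a bounded number of exceptions, the observers see a single measurement whose outcome each of them can read locally, up to an average error $\epsilon$ in the energy-constrained diamond norm. The measurement may depend on $m$, while the bound on the exceptions depends neither on $N$ nor on the channel. For fixed finite dimension and fixed $k$, the worst-case number of exceptions has order $\epsilon^{-2}\ln(1/\epsilon)$ as $\epsilon\to0$. The proof rests on a dimension-free inequality that turns an approximate plateau of the mutual information into a local measurement. This inequality also gives a dimension-free no-local-broadcasting theorem for states of finite mutual information.

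## 1. Introduction

Different people who look at the same object see the same thing. Quantum Darwinism [1] attributes this to the environment, which stores many records of a few properties of the system, so that each observer needs only a small fragment of it. The usual signature is a plateau in the mutual information between the system and a random fragment, plotted against the size of the fragment.

To find out how much of this picture is independent of the interaction, Brandão, Piani and Horodecki [2] separated two claims:

- *Objectivity of observables:* all that the observers can learn comes from one measurement on the system.
- *Objectivity of outcomes:* every observer can find the result of that measurement, so that all report the same value.

They proved the first claim for arbitrary channels on a finite-dimensional system. Knott *et al.* [3] treated energy-constrained systems. Colafranceschi *et al.* [4] covered a wide class of Hamiltonians with better rates, and asked how tight such rates are. The finite-dimensional bounds were sharpened in [5, 6].

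The second claim has been regarded as model dependent. In [2] agreement is derived from the hypothesis that the outcome is available to the observers. For measurement-type interactions it has been obtained by grouping the environment into large fractions [7]. Other results start from redundant classical information, small discord, a branching state or accurate local records [8–12]. At a prescribed fragment size the claim can indeed fail, for instance when each fragment holds one noisy copy of a bit. Larger fragments are not an obvious remedy, since they may pick up further, fainter records on which the observers again disagree.

In this paper we prove that this can happen only a bounded number of times as the fragments are doubled. For every channel on a finite-dimensional system, or on an energy-constrained system with discrete levels tending to infinity, both forms of objectivity hold approximately for random fragments at all other dyadic sizes. To our knowledge, this is the first such result for outcomes that assumes nothing about the interaction.

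Our main tool concerns two fragments, each almost as informative as their union. We show that either one can be measured so that the other has almost nothing to add, with an error independent of all dimensions. The exact finite-dimensional case is the quantum double Markov theorem of Hayashi and Zhao [13]. Our proof uses complex interpolation as in [14], resolvent estimates of the kind used in [15], and the maximal-overlap ("argmax") argument of Jeronimo, Wu and Xu [16].

Section 2 presents the bounds. Section 3 shows that their dependence on the accuracy is optimal in each finite dimension. Section 4 applies the main tool to the redistribution of correlations. The longer proofs are in the Appendixes.

## 2. Bounds on the emergence of objectivity of outcomes

A channel $\Lambda$ carries a system $A$ into an environment $B=B_1\cdots B_N$. Hilbert spaces are separable, entropies are in nats, and positive operator-valued measures (POVMs) have finitely many outcomes. The Hamiltonian of $A$ is
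$$H=\sum_j f_j|j\rangle\langle j|,\qquad 0<f_0\le f_1\le\cdots,\tag{1}$$
where $f_j\to\infty$ if $A$ is infinite-dimensional. We fix an energy $E>f_0$.

**Definition 1** [17]. The energy-constrained diamond norm of a Hermiticity-preserving map $\Theta$ on $A$ is
$$\|\Theta\|_{\diamond H,E}=\sup_{\mathrm{Tr}\rho H\le E}\|(\mathrm{id}\otimes\Theta)(\rho)\|_1,$$
where $\rho$ ranges over the states of $A$ and an arbitrary ancilla.

There are $k\ge2$ observers. Let $\mathbf S=(S_1,\dots,S_k)$ be a uniformly random list of disjoint $m$-element subsets of $\{1,\dots,N\}$. Observer $i$ holds the fragment $B_{S_i}$ and knows $S_i$. We write $\Lambda_{\mathbf S}$ for the marginal of $\Lambda$ on $B_{\mathbf S}=B_{S_1}\cdots B_{S_k}$.

**Definition 2.** A size $m\le N/k$ is *$\epsilon$-objective* if there are a POVM $\{M_l\}_l$ on $A$, a POVM $\{D^S_l\}_l$ on $B_S$ for each $m$-element set $S$, and states $\tau^{\mathbf S}_l$ of $B_{\mathbf S}$, such that
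$$\mathbb E\,\|\Lambda_{\mathbf S}-\mathcal E_{\mathbf S}\|_{\diamond H,E}\le\epsilon,\qquad \mathcal E_{\mathbf S}(X):=\sum_l\mathrm{Tr}(M_lX)\,\tau_l^{\mathbf S},\tag{2}$$
and
$$\mathbb E\sup_{\mathrm{Tr}\rho H\le E}\sum_l\mathrm{Tr}(M_l\rho)\,q^{\mathbf S}_l\le\epsilon,\qquad q_l^{\mathbf S}:=1-\mathrm{Tr}\big[\tau_l^{\mathbf S}\,D_l^{S_1}\otimes\cdots\otimes D_l^{S_k}\big].\tag{3}$$

Eq. (2) is objectivity of observables, for all $k$ fragments jointly. Eq. (3) says that all observers recover the outcome $l$, each from their own fragment.

**Definition 3.** Let $w_j=2E/(E+f_j)$. For $0<\epsilon\le1$, the truncation dimension and the effective dimension are
$$d(\epsilon)=\#\{j:f_j<64E/\epsilon^2\},\qquad w(\epsilon)=\sum_{j<d(\epsilon)}w_j .$$

Each term of this sum lies between $2\epsilon^2/65$ and $2$, and $w(\epsilon)\ge1$. We can now state the main result.

**Theorem 4.** *Let $H$ be as in Eq. (1), and let $E>f_0$, $k\ge2$ and $0<\epsilon\le1$. For every $N$ and every channel $\Lambda$, all the sizes $m=1,2,4,\ldots\le N/k$ are $\epsilon$-objective, with at most*
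$$C\,\frac{w}{\epsilon^2}\,\ln(2d)\,\ln\frac{2dk}{\epsilon}\tag{4}$$
*exceptions. Here $d=d(\epsilon)$, $w=w(\epsilon)$, and $C$ is a universal constant.*

The POVM $\{M_l\}_l$ may depend on $m$, and may be trivial if the fragments carry no information. However, Eq. (2) forces it to capture what they do carry. If the fragments separate two admissible inputs by $t$ in trace norm on average, the two distributions of $l$ differ by at least $t-2\epsilon$.

The proof uses the Bures distance $\beta(\rho,\omega)=(2-2\|\sqrt\rho\sqrt\omega\|_1)^{1/2}$, which is the least distance between purifications. It is a metric, it contracts under channels, its square is jointly convex, and $\beta^2\le\|\rho-\omega\|_1\le2\beta$.

**Definition 5.** Let $\rho$ be a state of $RF_1F_2$. A *readout* of $F_1$ is a POVM on $F_1$ together with a state $\theta_x$ of $R$ for each outcome $x$. Let $\omega$ be the joint state of the outcome, $R$ and $F_2$ after the measurement. Let $\omega'$ be obtained from $\omega$ by discarding $R$ and preparing $\theta_x$ in its place. The *error* of the readout is $\beta(\omega,\omega')$, and $\varepsilon(F_1|F_2)$ is its infimum over all readouts.

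A small error means that the state $\theta_x$ announced by the first observer remains correct when everything in $F_2$ is taken into account.

**Theorem 6.** *For every state with $I(R:F_1F_2)<\infty$,*
$$\varepsilon(F_1|F_2)\le150\sqrt\delta,\qquad \delta:=2I(R:F_1F_2)-I(R:F_1)-I(R:F_2).\tag{5}$$

The proof is in Appendix A; we have not optimised the constant. Note that $\delta=I(R:F_2|F_1)+I(R:F_1|F_2)$. The first term alone would not suffice, because for antisymmetric states it can be small while $\rho_{RF_2}$ is far from separable [18].

The theorem applies to both fragments. If their readouts have errors $\varepsilon_1$ and $\varepsilon_2$, the triangle inequality shows that the announced states satisfy $\mathbb E\,\beta(\theta_x,\theta'_y)^2\le(\varepsilon_1+\varepsilon_2)^2$. Thus a plateau extending over a single doubling already implies approximate consensus.

Such plateaux are unavoidable. Given a state of $RB_1\cdots B_N$, choose $n\ge2$ disjoint $m$-element sets $T_1,\dots,T_n$ uniformly at random. Let $F_1$ consist of $B_{T_1}$ and a classical record of $T_1$. Let $F_2$ consist of $B_{T_2}\cdots B_{T_n}$ and a classical record of the whole list. Put $\varepsilon_n(m)=\varepsilon(F_1|F_2)$.

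**Corollary 7.** *If $I(R:B)<\infty$, then*
$$\sum_{s\ge0:\ n2^s\le N}\varepsilon_n(2^s)^2\le 2\cdot150^2\,\lceil\log_2n\rceil\,I(R:B).\tag{6}$$

*Proof.* Let $\iota(m)$ be the average of $I(R:B_T)$ over $|T|=m$. It is non-decreasing and lies in $[0,I(R:B)]$. The list is independent of $R$, so
$$\delta=2\iota(nm)-\iota(m)-\iota((n-1)m)\le2[\iota(nm)-\iota(m)].$$
Each interval $[j,j+1]$ lies in at most $\lceil\log_2n\rceil$ of the intervals $[2^s,n2^s]$. Summing the square of Eq. (5) gives the claim. ∎

*Outline of the proof of Theorem 4.* We apply Corollary 7 to a weighted Choi–Jamiołkowski state, adapted from [3, 4]. Each observer divides their fragment into $K$ blocks, reads out every block, and averages the announced states. By exchangeability, the averages of two observers differ by $O(K^{-1/2})$. They therefore fall into the same cell of a suitably shifted grid with high probability, and this cell is the outcome $l$. Unless the size is exceptional, $l$ accounts for almost all correlations between the input and the other fragments. The number of blocks enters Eq. (6) only through $\log K$. Appendix B gives the complete proof.

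We now evaluate Eq. (4) for the systems studied in [4].

*Case of dimension $d_A\ge2$.* Take all $f_j=1$ and $E=2$, so that Definition 1 gives the ordinary diamond norm. Then $d=d_A$ and $w=4d_A/3$. There are $O\big(\epsilon^{-2}d_A\ln d_A\,\ln(d_Ak/\epsilon)\big)$ exceptions.

*Case $f_j=(j+1)^2$ (particle in a box).* Here $w$ has order $\sqrt E$ and $d\le8\sqrt E/\epsilon$. There are $O\big(\epsilon^{-2}\sqrt E\,\ln^2(Ek/\epsilon)\big)$ exceptions.

*Case $f_j=j+1$ (harmonic oscillator).* Here $w$ has order $E\ln(2/\epsilon)$ and $d\le64E/\epsilon^2$. There are $O\big(\epsilon^{-2}E\ln^3(Ek/\epsilon)\big)$ exceptions.

## 3. Testing optimality of the bound with a classical environment

Theorem 4 guarantees an objective size only when $\log_2(N/k)$ exceeds the quantity in Eq. (4). For observables alone, polynomially large $N$ suffices in the cases above [2–6]. The next result shows that this difference is real.

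**Proposition 8.** *Let $H$ be as in Eq. (1), with at least two levels, and let $E\ge2f_1$ and $0<\epsilon\le10^{-8}$. For every $N$ there is a channel with classical outputs for which no size*
$$m<\exp\Big(c\,\frac{w(10^4\epsilon)}{\epsilon^2}\,\ln\frac1\epsilon\Big)\tag{7}$$
*is $\epsilon$-objective, for any $k\ge2$. Here $c>0$ is a universal constant.*

*Outline of the proof.* The channel generates about $w/\epsilon^2$ continuous parameters. Each has a correlation with the input that is slightly too large to be left out of Eq. (2). The parameters are recorded with widely different abundances, so they become visible one after another as $m$ grows. The outcome must then depend on the latest parameter. But observers who round a continuous parameter often disagree, until they know it to an accuracy of order $\epsilon$. Each parameter therefore spoils about $\ln(1/\epsilon)$ dyadic sizes. The details are in Appendix C.

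For fixed $d_A\ge2$ and $k$, Theorem 4 and Proposition 8 show that the worst-case number of exceptional dyadic sizes is
$$\Theta\big(\epsilon^{-2}\ln(1/\epsilon)\big)\qquad(\epsilon\to0).$$
They also show that the factors $d_A$, $\sqrt E$ and $E$ in the three cases above are optimal up to logarithms. For every Hamiltonian and energy covered by Proposition 8, we have $d\le33w/\epsilon^2$. The two bounds therefore differ only by a rescaling of $\epsilon$ and by logarithms of $wk/\epsilon$.

## 4. Quantum discord and redistribution of correlations to two parties

When $B$ distributes its share of a state $\rho_{AB}$ among $N$ parties, the least average loss of mutual information is
$$\mathcal L_N(\rho)=\inf_{\Gamma:B\to B_1\cdots B_N}\Big[I(A:B)-\frac1N\sum_jI(A:B_j)\Big].$$
It is at most the quantum discord. It tends to the discord as $N\to\infty$, in finite dimension [2] and under energy constraints [4].

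A state of small discord is almost unchanged by some measure-and-prepare channel on $B$ [19]. The no-local-broadcasting theorem says that lossless distribution to two parties already forces classicality [20]. Theorem 6 combines these two features without any dimension factor.

**Corollary 9.** *If $I(A:B)<\infty$, then*
$$\inf_{\mathcal E}\ \beta\big(\rho,(\mathrm{id}\otimes\mathcal E)(\rho)\big)\le430\sqrt{\mathcal L_2(\rho)},$$
*where $\mathcal E$ ranges over the measure-and-prepare channels on $B$.*

*Proof.* Take a channel $\Gamma$ with average loss $\ell$, and order its outputs so that $I(A:B)-I(A:B_2)\le\ell$. Its output has $\delta\le2\ell$, so $\varepsilon(B_1|B_2)\le150\sqrt{2\ell}$ with $R=A$.

Take a readout of $B_1$ with error $\gamma$, and let $\tau_x$ be the conditional states of $B_2$. The channel that replaces $B_2$ by $\tau_x$ fixes $\omega'$, so it moves $\omega$ by at most $2\gamma$. Hence $\rho_{AB_2}$ is within $2\gamma$ of $(\mathrm{id}\otimes\mathcal E_0)(\rho)$, for a measure-and-prepare channel $\mathcal E_0:B\to B_2$.

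The recovery theorem of [14], applied to $\rho$ and $\rho_A\otimes\rho_B$, gives a channel $\mathcal R:B_2\to B$ with
$$-2\ln\big\|\sqrt\rho\,\sqrt{(\mathrm{id}\otimes\mathcal R)(\rho_{AB_2})}\big\|_1\le I(A:B)-I(A:B_2).$$
So $\mathcal R$ restores $\rho$ to within Bures distance $\sqrt\ell$. The channel $\mathcal E=\mathcal R\circ\mathcal E_0$ then has error at most $2\gamma+\sqrt\ell$. Take the infimum over readouts and over $\Gamma$. ∎

## 5. Conclusions and Outlook

For the systems considered here, agreement between observers of random fragments is a property of arbitrary dynamics. The interaction decides which measurement is made and which sizes are exceptional. It cannot increase the number of exceptional dyadic sizes beyond Eq. (4).

We have not shown that $\{M_l\}_l$ is projective, or that the fragments are independent given $l$. These further features of spectrum broadcast structure [8, 21] are not part of Definition 2. It also remains open which of the factors $\ln d$ in Eq. (4) are necessary.

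## Appendix A. Proof of Theorem 6

We first show that observables on which three parties nearly agree can be made nearly sharp together. The argument follows the maximal-overlap method of [16]. The two subsequent lemmas produce such observables from the entropic hypothesis.

**Lemma A1.** *Let $\Psi$ be a unit vector of three finite-dimensional systems. For $i=1,2,3$, let $\{L_{ia}\}_a$ be a finite family of Hermitian operators on system $i$, and put*
$$Q=\sum_a\sum_{i<j}(L_{ia}-L_{ja})^2 .$$
*Let $\mathrm{Var}(b)$ be the sum of the variances of the $L_{1a}$ in a unit vector $b$. Then the first marginal of $\Psi$ is a finite mixture $\sum_xp_x|b_x\rangle\langle b_x|$ with $\sum_xp_x\mathrm{Var}(b_x)\le\langle\Psi|Q|\Psi\rangle$.*

*Proof.* The minimum over mixtures is attained, by compactness and Carathéodory's theorem. By convex duality it equals the supremum of $\langle\Psi|Y|\Psi\rangle$ over Hermitian $Y$ on system 1 with $\langle b|Y|b\rangle\le\mathrm{Var}(b)$ for all $b$. It suffices to prove $Q-Y\ge0$ for such $Y$.

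Let $\Phi$ be an eigenvector of $Q-Y$ with eigenvalue $\lambda$. Choose a product of unit vectors $b=b_1\otimes b_2\otimes b_3$ that maximises $|\langle b|\Phi\rangle|$, and rescale $\Phi$ so that $\langle b|\Phi\rangle=1$. For $v_i\perp b_i$ and real $s$,
$$\Big|\Big\langle\bigotimes_i(b_i+sv_i)\Big|\Phi\Big\rangle\Big|^2\le\prod_i(1+s^2\|v_i\|^2).$$
At first order in $s$, this shows that the overlap with $\Phi$ vanishes when exactly one $b_i$ is replaced by $v_i$. Let $T_{ij}$ be the overlap when both $b_i$ and $b_j$ are replaced. At second order,
$$2\,\mathrm{Re}\sum_{i<j}T_{ij}\le\sum_i\|v_i\|^2 .$$

For fixed $a$, write $L_{ia}b_i=\ell_ib_i+v_i$ with $v_i\perp b_i$. The corresponding term of $\mathrm{Re}\langle b|Q|\Phi\rangle$ is
$$\sum_{i<j}(\ell_i-\ell_j)^2+2\sum_i\|v_i\|^2-2\,\mathrm{Re}\sum_{i<j}T_{ij}\ \ge\ \|v_1\|^2 .$$
Also $\langle b|Y|\Phi\rangle=\langle b_1|Y|b_1\rangle$. Hence $\lambda\ge\mathrm{Var}(b_1)-\langle b_1|Y|b_1\rangle\ge0$. ∎

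Until the last paragraph of this appendix, all systems are finite-dimensional and $\rho$ has full rank. Norms and inner products of operators are Hilbert–Schmidt. Put
$$\rho_i=\rho_{RF_i},\qquad\sigma=1_R\otimes\rho_{F_1F_2},\qquad\sigma_i=1_R\otimes\rho_{F_i},$$
and define
$$\Delta Y=\sigma Y\sigma^{-1},\qquad\Delta_iY=\sigma_iY\sigma_i^{-1},\qquad V_iY=Y\sigma_i^{-1/2}\sigma^{1/2}.$$
The maps $\Delta$ and $\Delta_i$ are positive definite, and $V_i$ takes operators on $RF_i$ to operators on $RF_1F_2$. We have
$$V_i^\dagger V_i=1,\qquad V_i^\dagger\Delta V_i=\Delta_i,\qquad V_2^\dagger(1-\Delta)V_1=0.\tag{A.1}$$
The first two identities follow by tracing out the other fragment. The third says that $\mathrm{Tr}[\sigma y_2^\dagger y_1]=\mathrm{Tr}[\sigma y_1y_2^\dagger]$ for all $y_i$ on $RF_i$. It holds because $\sigma$ acts trivially on $R$ and $\mathrm{Tr}_R[y_2^\dagger y_1]=\mathrm{Tr}_R[y_1y_2^\dagger]$.

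For real $t$, consider the Hermitian operators of unit norm
$$X=\Delta^{-\mathrm it}\rho^{1/2},\qquad X_i=\Delta_i^{-\mathrm it}\rho_i^{1/2}.$$
Put $e_i=\|X-V_iX_i\|$ and $e^2=e_1^2+e_2^2$.

**Lemma A2.** *For some $|t|\le1/2$ we have $e\le1.2\sqrt\delta$.*

*Proof.* For $\gamma\in\{\rho,\sigma\}$, consider the maps
$$U_\gamma(z)Y=\sigma^z\sigma_1^{-z}\,Y\,\gamma_1^{z-1/2}\gamma^{1/2-z}.$$
They are analytic and bounded on the strip $0\le\mathrm{Re}\,z\le1/2$, and isometric on its two boundary lines. By the three-lines theorem, $g_\gamma(z)=\langle\rho^{1/2},U_\gamma(z)\rho_1^{1/2}\rangle$ has modulus at most 1 on the strip.

The harmonic functions $h_\gamma=1-\mathrm{Re}\,g_\gamma$ are thus bounded and non-negative. They obey the Poisson formula
$$h(x)=\int_{\mathbb R}\Big[\frac{\sin(2\pi x)\,h(\mathrm it)}{\cosh2\pi t-\cos2\pi x}+\frac{\sin(2\pi x)\,h(\frac12+\mathrm it)}{\cosh2\pi t+\cos2\pi x}\Big]dt.\tag{A.2}$$
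For $0<x\le1/4$, both kernels are at least $\tan(\pi x)/\cosh2\pi t$, with equality at $x=1/4$. Therefore $h(x)\ge\tan(\pi x)\,h(1/4)$.

Now $g_\rho(z)=\mathrm{Tr}[\rho^{1-z}\sigma^z\sigma_1^{-z}\rho_1^z]$ satisfies $g_\rho(0)=1$ and $g_\rho'(0)=-I(R:F_2|F_1)$. Letting $x\to0$ gives $h_\rho(1/4)\le I(R:F_2|F_1)/\pi$.

With $P=\sigma^{1/4}\sigma_1^{-1/4}\rho_1^{1/4}$, the Cauchy–Schwarz inequality gives
$$g_\sigma(1/4)=\|\rho^{1/4}P\|^2\ge|\mathrm{Tr}\,\rho^{3/4}P|^2=|g_\rho(1/4)|^2\ge1-2h_\rho(1/4).$$
On the boundary, $g_\sigma(\mathrm it)=\langle X,V_1X_1\rangle$, and $g_\sigma(\frac12+\mathrm it)$ is its complex conjugate. Both boundary values of $h_\sigma$ are therefore $e_1^2/2$, and Eq. (A.2) yields
$$\int\frac{e_1^2\,dt}{\cosh2\pi t}=h_\sigma(1/4)\le\frac2\pi I(R:F_2|F_1).$$
Add the same bound for $e_2$, and use $\int_{-1/2}^{1/2}dt/\cosh2\pi t>0.47$. ∎

Fix this value of $t$. The next lemma shows that $X_i$ almost commutes with $\sigma_i$.

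**Lemma A3.** *Let $Z_i=\frac{1-\Delta_i}{1+\Delta_i}X_i$, $\kappa_i=\|Z_i\|$ and $\kappa^2=\kappa_1^2+\kappa_2^2$. Then $\kappa\le4.5\,e$.*

*Proof.* Let $u=(1+\Delta)^{-1}X$ and $u_i=(1+\Delta_i)^{-1}X_i=(X_i+Z_i)/2$. Since $X_i$ is Hermitian, its spectral measure for $\Delta_i$ is invariant under $\lambda\mapsto1/\lambda$. The same holds for $X$ and $\Delta$. Averaging over this symmetry gives
$$\langle X,u\rangle=\langle X_i,u_i\rangle=\tfrac12,\qquad\langle X_i,Z_i\rangle=0,\qquad\langle u_i,(1-\Delta_i)u_i\rangle=\tfrac12\kappa_i^2 .$$

Write $\|Y\|_+^2=\langle Y,(1+\Delta)Y\rangle$. By Eq. (A.1),
$$\|u-V_iu_i\|_+^2=1-2\,\mathrm{Re}\langle X,V_iu_i\rangle=\tfrac12e_i^2-\mathrm{Re}\langle X-V_iX_i,V_iZ_i\rangle\le\tfrac12e_i^2+e_i\kappa_i .$$
For $Y=V_1u_1-V_2u_2$, the last identity in Eq. (A.1) removes the cross terms from $\langle Y,(1-\Delta)Y\rangle$. Hence
$$\tfrac12\kappa^2=\langle Y,(1-\Delta)Y\rangle\le\|Y\|_+^2\le2\sum_i\|u-V_iu_i\|_+^2\le e^2+2e\kappa .$$
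It follows that $\kappa\le(2+\sqrt6)e$. ∎

*Proof of Theorem 6.* Let $L_i$ be the Hermitian solution of $L_i\sigma_i^{1/2}+\sigma_i^{1/2}L_i=2X_i$. Then
$$L_i\sigma_i^{1/2}-X_i=\tfrac12[L_i,\sigma_i^{1/2}]=\frac{1-\Delta_i^{1/2}}{1+\Delta_i^{1/2}}X_i ,$$
and this operator has norm at most $\kappa_i$. Applying $V_i$ gives
$$r_i:=\|L_i\sigma^{1/2}-X\|\le\kappa_i+e_i,\qquad r:=(r_1^2+r_2^2)^{1/2}\le5.5\,e .$$

We first remove the rotation by $t$. The operator $\xi=L_1\sigma^{1/2}$ satisfies $\Delta^{1/2}\xi=\xi^\dagger$. Since $X$ is Hermitian, $\|(\Delta^{1/2}-1)\xi\|\le2r$. For $\lambda=\exp(2y)$ and $|t|\le1/2$,
$$|\lambda^{\mathrm it}-1|\le\min(2,|y|)\le\frac{3|y|}{1+|y|}\le3|\lambda^{1/2}-1| .$$
As $\rho^{1/2}=\Delta^{\mathrm it}X$, we obtain
$$\|\rho^{1/2}-L_1\sigma^{1/2}\|\le\|X-\xi\|+\|(\Delta^{\mathrm it}-1)\xi\|\le7r.\tag{A.3}$$

Next expand $L_i=\sum_aG_a\otimes L_{ia}$ in an orthonormal Hermitian basis $\{G_a\}$ of the operators on $R$. Regard $\Psi=\rho_{F_1F_2}^{1/2}$ as a vector of $F_1$, $F_2$ and a purifying system. On the latter, let $L_{3a}$ be right multiplication by $L_{1a}$. Then $\langle\Psi|Q|\Psi\rangle$ is the sum of the squared mutual distances of $L_1\sigma^{1/2}$, $L_2\sigma^{1/2}$ and $\sigma^{1/2}L_1$. These operators are within $r_1$, $r_2$ and $r_1$ of $X$, so the sum is at most $3(2r_1^2+r_2^2)\le6r^2$.

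Lemma A1 now gives $\rho_{F_1}=\sum_xp_x|b_x\rangle\langle b_x|$ with
$$\sum_xp_x\|\langle b_x|(L_1-\ell_x)\|^2\le6r^2,$$
where $\ell_x=\langle b_x|L_1|b_x\rangle$ is a Hermitian operator on $R$. The vectors $m_x=\sqrt{p_x}\,\rho_{F_1}^{-1/2}b_x$ define a POVM on $F_1$ with outcome probabilities $p_x$. Moreover,
$$\langle m_x|(L_1-\ell_x)\sigma_1^{1/2}=\langle m_x|[L_1,\sigma_1^{1/2}]+\sqrt{p_x}\,\langle b_x|(L_1-\ell_x).$$
The norm of the left side is unchanged if $\sigma_1$ is replaced by $\sigma$. Combining this with Eq. (A.3),
$$\Big(\sum_x\big\|\langle m_x|\rho^{1/2}-\ell_x\otimes\langle m_x|\rho_{F_1F_2}^{1/2}\big\|^2\Big)^{1/2}\le7r+2\kappa+\sqrt6\,r\le61e\le75\sqrt\delta .$$

Rescale each $\ell_x$ to unit norm, choosing any Hermitian operator of unit norm if $\ell_x=0$. Both operators in the $x$-th term then have norm $\sqrt{p_x}$, and their distance has at most doubled. Put $\theta_x=\ell_x^2$. The two operators are now purifications of the $x$-th blocks of $\omega$ and $\omega'$, so $\beta(\omega,\omega')\le150\sqrt\delta$.

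Finally, for any readout both $\omega$ and $\omega'$ are images of $\rho$ under channels. Hence $\varepsilon(F_1|F_2)$ is 2-Lipschitz in $\rho$ for the Bures distance, and continuity removes the assumption of full rank. In infinite dimension, apply to each system a channel that preserves the span of its first $n$ basis vectors and resets the complement to the first one. The resulting states converge to $\rho$, and their readouts extend to the full spaces. Their mutual informations converge to those of $\rho$, by data processing and lower semicontinuity. ∎

## Appendix B. Proof of Theorem 4

Let $R$ have dimension $d$, and put
$$|\phi\rangle=\sum_{j<d}\sqrt{w_j/w}\,|j,j\rangle_{RA},\qquad J(\Gamma)=(\mathrm{id}\otimes\Gamma)(|\phi\rangle\langle\phi|).$$

**Lemma B1.** *For channels $\Gamma,\Gamma'$ on $A$ and an operator $0\le Q\le1$ on $A$,*
$$\|\Gamma-\Gamma'\|_{\diamond H,E}\le2\sqrt w\,\beta\big(J(\Gamma),J(\Gamma')\big)+\frac\epsilon2,\qquad\sup_{\mathrm{Tr}\rho H\le E}\mathrm{Tr}\,\rho Q\le2w\langle\phi|Q|\phi\rangle+\frac{\epsilon^2}{32}.$$

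*Proof.* By purification it suffices to consider unit vectors $\psi=\sum_j\psi_j\otimes|j\rangle$ of energy at most $E$. Let $\psi'$ be the part with $j<d$, so that $\|\psi-\psi'\|\le\epsilon/8$. Then $\psi'=(T\otimes1)\phi$, where
$$T=\sum_{j<d}\sqrt{w/w_j}\,|\psi_j\rangle\langle j|,\qquad\|T\|_\infty^2\le w\sum_j\|\psi_j\|^2\,\frac{E+f_j}{2E}\le w .$$

Apply $T$ to a closest pair of purifications of $J(\Gamma)$ and $J(\Gamma')$. The results have norm at most 1 and purify the two outputs on $\psi'$. These outputs therefore differ by at most $2\sqrt w\,\beta$ in trace norm. Replacing $\psi'$ by $\psi$ changes each of them by at most $\epsilon/4$.

The second bound follows from $\|Q^{1/2}\psi\|\le\sqrt w\,\|Q^{1/2}\phi\|+\epsilon/8$. ∎

*Proof of Theorem 4.* Let $\eta=\epsilon/(24\sqrt w)$, let $K$ be the least power of two with $K\ge2k^2d^5\eta^{-8}$, and put $n=(k+1)K$. All probabilities below refer to $\rho=J(\Lambda)$, for which $I(R:B)\le2\ln d$.

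Call a dyadic size $m$ *good* if $K\le m\le N/(k+1)$ and $\varepsilon_n(m/K)<\eta$. By Corollary 7, the number of dyadic $m\le N/k$ that are not good is at most
$$4\cdot150^2\,\lceil\log_2n\rceil\,\eta^{-2}\ln d+\log_2K+1 .$$
Since $1\le w\le2d$, this is bounded by Eq. (4). We show that every good size is $\epsilon$-objective.

*The local measurements.* Fix a readout for blocks of size $m/K$ with error at most $\eta$. It specifies a POVM on every possible block. An observer splits their fragment at random into $K$ ordered blocks, measures each, and computes $\bar\theta=K^{-1}\sum_i\theta_{x_i}$.

For two observers with disjoint random fragments, the $2K$ outcomes $x_i,x_i'$ are exchangeable. Swapping $x_i$ with $x'_i$ shows that the differences $\theta_{x_i}-\theta_{x_i'}$ are mutually orthogonal on average. Each has squared Hilbert–Schmidt norm at most 2, so
$$\mathbb E\|\bar\theta-\bar\theta'\|_2^2\le2/K .$$

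In the $d^2$-dimensional Euclidean space of Hermitian operators on $R$, take a cubic grid of side $h=\eta^2d^{-3/2}$ with a uniformly random shift. Its cells have diameter at most $\eta^2$ in trace norm. It separates $\bar\theta$ from $\bar\theta'$ with probability at most $d\|\bar\theta-\bar\theta'\|_2/h$. We can therefore fix a shift for which
$$q:=\Pr(\bar\theta\text{ and }\bar\theta'\text{ lie in different cells})\le d^{5/2}\eta^{-2}\sqrt{2/K}\le\eta^2/k .$$
Let $l$ label the finitely many cells that contain a state, and choose a state $c_l$ in each. Reporting the cell of $\bar\theta$ defines the POVM $\{D_l^S\}_l$.

*The common measurement.* With $S$ a uniformly random $m$-element set, put
$$M_l=\mathbb E\,\Lambda^*(D_l^S),\qquad\omega_l^S=\mathrm{Tr}_B[\rho D_l^S],\qquad\bar\omega_l=\mathbb E\,\omega_l^S .$$
For disjoint $S$ and $S''$, the sum $\sum_l\|\omega_l^S-\omega_l^{S''}\|_1$ is at most twice the probability that the two outcomes differ.

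Now let $S$ and $S'$ be independent. Choose $S''$ uniformly among the $m$-element sets disjoint from both, which is possible because $3m\le N$. By permutation symmetry, $(S,S'')$ and $(S',S'')$ are uniformly random disjoint pairs. The triangle inequality and convexity give
$$\mathbb E\sum_l\|\omega_l^S-\bar\omega_l\|_1\le4q.\tag{B.1}$$

*The prepared states.* Introduce an auxiliary observer with a random fragment $S_0$ disjoint from $S_1,\dots,S_k$. Split all $k+1$ fragments into blocks at random, and let only the auxiliary observer measure. Consider the joint state of $R$, the list of blocks, the outcomes $x_1,\dots,x_K$ and $B_{\mathbf S}$.

Any block of $S_0$ can play the role of $T_1$ in Corollary 7, and measuring the other blocks is then a channel on $F_2$. Thus replacing $R$ by $\theta_{x_i}$ moves this state by at most $\eta$ in Bures distance. By joint convexity, the same holds for $\bar\theta$. Replacing $R$ by $c_l$, where $l$ is the cell of $\bar\theta$, therefore moves it by at most $2\eta$.

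Let $\Omega$ be the marginal on $\mathbf S$, $l$, $R$ and $B_{\mathbf S}$. Let $\tau_l^{\mathbf S}$ be the state of $B_{\mathbf S}$ given $\mathbf S$ and $l$, chosen arbitrarily if this event has probability zero. Let $\mathcal P$ be the channel that replaces $B_{\mathbf S}$ by $\tau_l^{\mathbf S}$. It fixes the state in which $R$ has been replaced by $c_l$, so $\beta(\Omega,\mathcal P\Omega)\le4\eta$.

Given $\mathbf S$, the $l$-th block of $\mathcal P\Omega$ is $\mathbb E[\omega_l^{S_0}|\mathbf S]\otimes\tau_l^{\mathbf S}$. Let $\bar\Omega$ have the blocks $\bar\omega_l\otimes\tau_l^{\mathbf S}$ instead. Eq. (B.1) gives $\|\mathcal P\Omega-\bar\Omega\|_1\le4q$, and hence $\beta(\Omega,\bar\Omega)\le6\eta$.

*Conclusion.* Since $\sum_l\bar\omega_l\otimes\tau_l^{\mathbf S}=J(\mathcal E_{\mathbf S})$, discarding $l$ yields
$$\mathbb E\,\beta\big(J(\Lambda_{\mathbf S}),J(\mathcal E_{\mathbf S})\big)^2\le(6\eta)^2 .$$
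By Lemma B1, the left side of Eq. (2) is at most $12\sqrt w\,\eta+\epsilon/2=\epsilon$.

In $\Omega$, the probability that some observer's outcome differs from $l$ is at most $kq$. It is the same in $\mathcal P\Omega$, and so at most $(k+4)q\le3\eta^2$ in $\bar\Omega$. In other words, $Q_{\mathbf S}=\sum_lq_l^{\mathbf S}M_l$ satisfies $\mathbb E\langle\phi|Q_{\mathbf S}|\phi\rangle\le3\eta^2$. By Lemma B1, the left side of Eq. (3) is at most $6w\eta^2+\epsilon^2/32\le\epsilon$. ∎

## Appendix C. Proof of Proposition 8

### C.1. The channel

Put $\alpha=480\epsilon$, $n=d(10^4\epsilon)$ and $W=\lceil\log_2(1/\epsilon)\rceil$. For $1\le j<n$, let
$$p_j=\frac{w_j}4,\qquad a_j=2\sqrt{p_j(1-p_j)},\qquad b_j=\frac\alpha{a_j},\qquad L_j=\Big\lfloor\frac1{4b_j^2}\Big\rfloor .$$
We have $a_j^2\ge w_j/2\ge(10^4\epsilon)^2/65\ge4\alpha^2$. Hence $b_j\le1/2$ and $L_j\ge w_j/(16\alpha^2)$. Since $E\ge2f_1$, we also have $n\ge2$ and $w_0\le2w_1$. Therefore
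$$L:=\sum_jL_j\ge\frac{w(10^4\epsilon)}{48\alpha^2}.$$

The channel acts in three steps.

1. It maps the levels below $n$ isometrically into $n-1$ qubits, sending $|0\rangle$ to $|0\cdots0\rangle$ and $|j\rangle$ to the state with only qubit $j$ excited. Higher levels are reset to $|0\cdots0\rangle$. It then measures Pauli $X$ on every qubit, obtaining signs $r_j$.
2. For each $j$, it draws $L_j$ independent parameters from the density $(1+b_jr_ju)/2$ on $[-1,1]$. List all the parameters as $u_0,\dots,u_{L-1}$.
3. Independently for all $i$ and $s$, it gives $B_i$ a *coin of type $s$* with probability $2^{-sW}$, and a blank otherwise. The coin is a random sign of mean $u_s/2$.

We show that no $m<2^{LW}$ is $\epsilon$-objective, which implies Eq. (7).

### C.2. Failure of objectivity

Suppose that such an $m$ is $\epsilon$-objective. Choose $s$ so that $K=m2^{-sW}$, the mean number of coins of type $s$ in a fragment, satisfies $1\le K<2^W\le2/\epsilon$. Let $j$ be the level to which $u_s$ belongs, and write $r=r_j$ and $b=b_j$.

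Take a uniformly random sign $R$, and use the input $\sqrt{1-p_j}\,|0\rangle+R\sqrt{p_j}\,|j\rangle$. Its energy is at most $f_0+E/2\le E$. The sign $r$ is uniform, $\mathbb E[R|r]=a_jr$, and the other signs are independent of $(R,r)$.

Let $l_1$ and $l_2$ be the outcomes of the first two observers. Let $Z$ consist of $S_2$ and the content of $B_{S_2}$, and put $h(Z)=\mathbb E[R|Z]$. The outputs of $\Lambda$ are classical, so $l_2$ can be realised as a randomised function of $Z$.

*The outcome determines $h$.* Eqs. (2) and (3) give $\Pr(l_1\ne l_2)\le3\epsilon/2$. They also show that the law of $(R,l_1,Z)$ is within $3\epsilon$, in $\ell^1$ distance, of the law of $(R,l,Z)$ produced by $\mathcal E_{\mathbf S}$.

Under the latter law, $R$ and $Z$ are independent given $l$. Let $g(l)$ be the conditional mean of $R$ under that law. For every function $|\chi|\le1$, it follows that $\mathbb E[(R-g(l_1))\chi(l_1,Z)]\le6\epsilon$. Replacing $l_1$ by $l_2$ costs at most another $6\epsilon$. Optimising $\chi$ gives
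$$\mathbb E|h(Z)-g(l_2)|\le12\epsilon.\tag{C.1}$$

Let $Z'$ be $Z$ with all coins of type $s$ negated, and let $l_2'$ be decoded from $Z'$. In law, this amounts to replacing $u_s$ by $-u_s$. The density of $u_s$ given $r$ lies in $[1/4,3/4]$, so the law of $Z'$ is at most three times that of $Z$. Thus
$$\mathbb E|h(Z')-g(l_2')|\le36\epsilon.\tag{C.2}$$

*Negation rarely changes the outcome.* Condition on $\mathbf S$, on all the signs from step 1, and on all parameters except $u_s$. Let $\pi_u$ be the law of $l_2$ given $u_s=u$, and put $\nu(u)=1-\max_l\pi_u(l)$. Given $u$, the two observers are independent, so they disagree with probability at least $\nu(u)$.

The relative entropy between the laws of $Z$ at $u$ and at $v$ is at most $K(u-v)^2/3$. By Pinsker's inequality, $\pi_u$ is $\sqrt K$-Lipschitz in total variation, and $\nu$ is $\sqrt K$-Lipschitz. There are two cases.

- If $\nu<1/2$ everywhere, the most likely outcome does not depend on $u$. Then $\Pr(l_2\ne l_2')\le\mathbb E[\nu(u_s)+\nu(-u_s)]\le4\,\mathbb E\nu(u_s)$.
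- Otherwise $\nu\ge1/4$ on an interval of length $1/(4\sqrt K)$. Then $\mathbb E\nu(u_s)\ge1/(64\sqrt K)$.

In both cases $\Pr(l_2\ne l_2')\le64\sqrt K\,\mathbb E\nu(u_s)$. Removing the conditioning gives
$$\Pr(l_2\ne l_2')\le96\,\epsilon\sqrt K.\tag{C.3}$$

*Negation changes $h$.* Let $y$ be the entries of type $s$ in $Z$, and let $\mu$ be the mean of $r$ given the rest of $Z$. Use a subscript 0 for the model in which $u_s$ is uniform, and put $\bar u=\mathbb E_0[u_s|y]$. This is an odd function of $y$, and $\Pr(y|r)=\Pr_0(y)(1+br\bar u)$. Bayes' rule gives
$$h(Z)=a_j\frac{\mu+b\bar u}{1+b\bar u\mu},\qquad|h(Z)-h(Z')|\ge2\alpha|\bar u|(1-\mu^2).$$
Whether or not $l_2=l_2'$, we therefore have
$$2\alpha|\bar u|(1-\mu^2)\le|h(Z)-g(l_2)|+|h(Z')-g(l_2')|+2\alpha\,\mathbf 1\{l_2\ne l_2'\}.\tag{C.4}$$

Given $r$, the variables $\bar u$ and $\mu$ are independent. Let $y_1$ be the first coin in $y$, or 0 if there is none. By oddness,
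$$\mathbb E\big[|\bar u|\,\big|\,r\big]=\mathbb E_0|\bar u|\ge\mathbb E_0[u_sy_1]\ge\frac{1-\exp(-K)}6>\frac1{10}.$$

Next, let $V$ be the variance of $r$ given all the parameters. The mean of $\sqrt V$ is the Bhattacharyya coefficient of their laws for $r=\pm1$, which is at least $(1-b^2)^{L_j/2}$. Consequently
$$\mathbb E(1-\mu^2)\ge\mathbb EV\ge(1-b^2)^{L_j}\ge3/4 .$$

Taking expectations in Eq. (C.4) and using Eqs. (C.1)–(C.3), we obtain
$$\frac{3\alpha}{20}\le48\epsilon+192\,\alpha\epsilon\sqrt K .$$
With $\alpha=480\epsilon$, this says that $K\ge(3840\epsilon)^{-2}$. For $\epsilon\le10^{-8}$ it contradicts $K<2/\epsilon$. ∎
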